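# Cross-validation couples parametric and nonparametric variable selection in semiparametric regression for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract** The partial group SCAD procedure for varying coefficient partially linear models uses one cross-validated tuning parameter for both the regression coefficients and the coefficient functions. We determine how the two parts affect each other through it. We assume a fixed number of covariates, a design that makes the criterion convex, and a number of knots $K$ between the usual order and $n^{1/2-\delta}$. With adaptive tuning and prescribed $K$, the zeros of a fixed parametric part are identified consistently if and only if the weakest coefficient function has norm $o(K/\sqrt n)$. For fixed functions this means that one of them vanishes, and $K$ may then be cross-validated too. We also find the order of the coefficients that are wrongly deleted, and an exact threshold at which root-$n$ consistency is lost. In orthogonal designs, one coefficient of order $\sqrt{K/n}$ can force every irrelevant function into the model.

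**Keywords** Semiparametric regression model · Longitudinal data · Variable selection · Cross-validation

## 1 Introduction

When some covariate effects in a longitudinal study change with time and others do not, a standard model is

$$Y(t)=X(t)^T\theta(t)+Z(t)^T\beta+\epsilon(t),\qquad t\in[0,1].\tag{1}$$

Here $\theta=(\theta_1,\ldots,\theta_p)^T$ consists of unknown smooth functions, $\beta\in\mathbb R^q$, and the errors may be correlated within a subject.

Building on Fan and Li (2001) and Wang et al. (2008), Zhao and Xue (2012) selected variables in both parts of (1) by splines and a partial group SCAD penalty. Their oracle theorems concern nonrandom tuning parameters. Their implementation divides a single number $\lambda$ by the size of each least squares estimate, in the spirit of Zou (2006), and chooses $\lambda$ by deleting one subject at a time. The recipe remains in use (see Han et al. 2024). It makes $q$ scalars and $p$ groups of growing dimension share one tuning parameter. We ask how the variables selected in one part then depend on the true coefficients in the other.

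Earlier work suggests that the parametric part should simply be overfitted. Delete-one cross-validation behaves like AIC and is inconsistent for selection in fixed dimension (Stone 1977; Shao 1993). The same defect affects SCAD tuned by generalized cross-validation or AIC (Wang et al. 2007; Zhang et al. 2010). Yang (2007) showed that cross-validation behaves differently when it compares procedures with nonparametric rates.

The available approximations of the cross-validation score address other questions. Xu and Huang (2012) proved that the leave-subject-out score tracks the loss for quadratic penalties. Their error is of smaller order than the whole nonparametric loss, which is too coarse to detect one scalar. Dæhlen et al. (2026) derived limit laws after cross-validation for smooth estimating equations of fixed dimension. Bellec (2026) and Lin et al. (2026) studied the accuracy of approximate leave-one-out for nonsmooth penalties. We know of no result on the interaction considered here.

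Under the conditions in the Appendix, we obtain three answers. Firstly, with adaptive tuning, selection in the parametric part is governed by

$$\Delta=\frac{K^2}{K+n\min_k\|\theta_k\|^2}.$$

This is the order of the gain from shrinking the weakest function in the manner of James and Stein (1961). For a fixed $\beta$ with a zero entry, selection is consistent exactly when $\Delta\to\infty$. Nonzero coefficients below a multiple of $\sqrt{\Delta/n}$ are then deleted as well, provided the others are large.

Secondly, when one function has norm well between $\sqrt{K/n}$ and $K/\sqrt n$, we find the exact deletion boundary and the resulting bias of the large coefficients.

Thirdly, for orthogonal designs with one small coefficient, we find the interval of its values on which all irrelevant functions are selected with norms of order $\sqrt{K/n}$. The interval is strictly shorter for adaptive than for constant tuning, a comparison that Zhao and Xue (2012) made by simulation.

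Section 2 defines the procedure and gives the results for general designs. Section 3 compares the two kinds of tuning, and Sect. 4 discusses limitations. The conditions and proofs are in the Appendix.

## 2 Variable selection via cross-validated partial group SCAD

Subject $i=1,\ldots,n$ is observed at times $t_{i1},\ldots,t_{in_i}$, with counting process $N_i(t)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L_2[0,1]$ norm of a function or the operator norm of a matrix. The SCAD penalty with $a>2$ is given by $p_\lambda(0)=0$ and $p_\lambda'(s)=\min\{\lambda,(a\lambda-s)_+/(a-1)\}$. The estimator minimizes

$$\sum_{i=1}^n\int_0^1\{Y_i-X_i^T\theta-Z_i^T\beta\}^2\,dN_i+n\sum_{k=1}^pp_{\lambda_{1k}}(\|\theta_k\|)+n\sum_{l=1}^qp_{\lambda_{2l}}(|\beta_l|)\tag{2}$$

over $\beta$ and over splines $\theta_k$ of degree $M$ with $K$ interior knots. With $(\tilde\theta,\tilde\beta)$ the unpenalized estimator, put

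$$\lambda_{1k}=\lambda/\|\tilde\theta_k\|^\gamma,\qquad\lambda_{2l}=\lambda/|\tilde\beta_l|^\gamma.\tag{3}$$

The choice $\gamma=1$ gives the adaptive tuning parameters (ATP), for which a zero denominator forces that component to be zero. The choice $\gamma=0$ gives the constant tuning parameter (CTP).

Let $(\hat K,\hat\lambda)$ be any minimizer of

$$CV(K,\lambda)=\sum_{i=1}^n\int_0^1\{Y_i-X_i^T\hat\theta^{(-i)}-Z_i^T\hat\beta^{(-i)}\}^2\,dN_i\tag{4}$$

over $K_-\le K\le K_+$ and all $\lambda\ge0$. The superscript indicates that subject $i$ is deleted. We call $K$ *prescribed* if $K_-=K_+$. The final estimator is $(\hat\theta,\hat\beta)$.

In the deleted fits, the denominators in (3) may be kept or recomputed, and the multiplier of the penalty may be $n$ or $n-1$. Our results hold for each of these conventions.

From now on $\theta$ and $\beta$ denote the true values. They may depend on $n$ unless they are called fixed. Define

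$$\tau_n=\min_k\|\theta_k\|,\qquad\Delta(K)=\frac{K^2}{K+n\tau_n^2},\qquad\hat\Delta=\Delta(\hat K).$$

**Theorem 1** *Assume conditions C1–C4 in the Appendix and use ATP. There are positive constants $c_1,C_1,C_2$ such that the following statements hold with probability tending to 1.*

(i) *We have $n|\hat\beta-\tilde\beta|^2\le C_1(1+\hat\Delta)$, where $\tilde\beta$ uses $\hat K$ knots.*

(ii) *If $\Delta(K_-)\to\infty$, then $\hat\beta_l\ne0$ whenever $n\beta_l^2\ge4C_1\hat\Delta$.*

(iii) *Let $\Delta(K_-)\to\infty$. If every $l$ satisfies either $n\beta_l^2\le c_1\hat\Delta$ or $n\beta_l^2\ge C_2(\hat K+n\tau_n^2)$, then $\hat\beta_l=0$ precisely for the indices of the first kind.*

We call parametric selection *consistent* if $\hat\beta$ and $\beta$ have the same zeros with probability tending to 1.

**Corollary 1** *In the setting of Theorem 1, let $\beta$ be fixed with at least one zero entry. For consistent parametric selection, $\tau_n=o(K_-/\sqrt n)$ is sufficient and $\tau_n=o(K_+/\sqrt n)$ is necessary. If $\theta$ is also fixed, parametric selection is consistent if and only if some $\theta_k$ is identically zero.*

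*Remark 1* An irrelevant covariate in the nonparametric part therefore cures overfitting in the parametric part. It may be an artificial noise covariate, provided the enlarged model satisfies C1–C4. Wu et al. (2007) used artificial covariates in a different way, to estimate false selection rates.

Consistent selection is known to rule out a uniform root-$n$ rate (Leeb and Pötscher 2008), and Theorem 1 gives the exact order of the loss here. If a function vanishes and $K$ is prescribed, the worst-case error of $\hat\beta$ has the nonparametric order $\sqrt{K/n}$. Coefficients with $t$-statistics of order $\sqrt K$ can be deleted.

To state exact constants we need more notation. Let $V=(X^T,Z^T)^T$ and $E\{V(t)V(t)^TdN(t)\}=D(t)\,dt$. Partition $D$ according to $X$ and $Z$, and put

$$\mu(t)=D_{XX}(t)^{-1}D_{XZ}(t),\qquad\Gamma=\int_0^1\{D_{ZZ}(t)-D_{ZX}(t)\mu(t)\}\,dt.$$

Fix an orthonormal basis of the spline space, whose dimension is $L=K+M+1$. A vector $\alpha\in\mathbb R^{pL+q}$ then represents a function $f_\alpha$ with $p$ spline components and $q$ constant components, and $\|f_\alpha\|=|\alpha|$. Define the matrix $U_i$ by

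$$U_i\alpha=n^{-1/2}\{V_i(t_{ij})^Tf_\alpha(t_{ij})\}_{j\le n_i}.$$

With $\epsilon_i$ the error vector of subject $i$, set

$$\hat G=\sum_iU_i^TU_i,\quad G=E\hat G,\quad\Omega=\operatorname{cov}\Big(\sum_iU_i^T\epsilon_i\Big),\quad\Sigma=G^{-1}\Omega G^{-1}.$$

The diagonal block $\Sigma_{kk}$ belonging to $\theta_k$ has trace of order $K$.

**Theorem 2** *Assume C1–C4, use ATP, and let $K$ be prescribed. Let $\theta_1,\ldots,\theta_{p-1}$ be fixed and nonzero. Let $\theta_p=\tau_n\vartheta$, where $\vartheta$ is fixed, $\|\vartheta\|=1$, $\sqrt{K/n}=o(\tau_n)$ and $\tau_n=o(K/\sqrt n)$. Put*

$$\delta_n=\frac{\operatorname{tr}\Sigma_{pp}}{n\tau_n},\qquad\text{so that }\sqrt n\,\delta_n\to\infty.$$

*Partition $\beta$ into a fixed vector $\beta_A$ without zero entries and $\beta_B=\delta_nh$, with $h$ fixed. Define*

$$\bar\mu=\Big(\int_0^1\vartheta\mu_{pl}\,dt\Big)_{l\in A},\qquad v=\int_0^1\vartheta^2(D_{XX}^{-1})_{pp}\,dt+\bar\mu^T\Gamma_{AA}^{-1}\bar\mu,$$

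*and $H=h^T(\Gamma_{BB}-\Gamma_{BA}\Gamma_{AA}^{-1}\Gamma_{AB})h$.*

(i) *If $vH<1$, then $P(\hat\beta_B=0)\to1$ and*

$$(\hat\beta_A-\beta_A)/\delta_n\xrightarrow{P}\Gamma_{AA}^{-1}(\Gamma_{AB}h+\bar\mu/v).$$

(ii) *If $vH>1$, then $\hat\beta-\beta=O_p(n^{-1/2})$.*

*Remark 2* Take $h=0$. Every nonzero component is then far above its noise level, and parametric selection is consistent. Yet $\hat\beta_A$ is not root-$n$ consistent if $\bar\mu\neq0$, although $\tilde\beta_A$ is. For example, $K\asymp n^{1/5}$ and $\tau_n=n^{-1/3}$ give an error of exact order $n^{-7/15}$.

## 3 Adaptive and constant tuning parameters

We now consider the influence of $\beta$ on the selected functions. Suppose that

$$D(t)\equiv\kappa I,\qquad\kappa\ge1.\tag{5}$$

This covers standardized uncorrelated covariates with visits that are independent of them and have constant intensity $\kappa$. Let $\theta$ be fixed with $p_0\ge1$ zero components, and assume that

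$$K^{-1}\operatorname{tr}\Sigma_{kk}\to\sigma^2\quad\text{whenever }\theta_k=0.\tag{6}$$

Condition (6) allows within-subject correlation. For instance, let $E\{X_k^2\epsilon^2dN\}=\kappa\sigma_\epsilon^2\,dt$, and let $E\{X_k(s)\epsilon(s)X_k(t)\epsilon(t)\,dN(s)\,dN(t)\}$ have a square integrable density on $s\ne t$. By the Cauchy–Schwarz inequality, that density contributes $O(\sqrt L)$ to $\operatorname{tr}\Omega_{kk}$. Hence (6) holds with $\sigma^2=\sigma_\epsilon^2/\kappa$.

Define $b_-\in(0,1)$ and $b_+>1$ by

$$b_-^2+p_0b_-^{2+2\gamma}=p_0,\qquad b_+^{1+\gamma}=2a\kappa.$$

**Theorem 3** *Assume C1–C4, (5) and (6), let $K$ be prescribed, and use ATP or CTP. Let $\theta$ be fixed with $p_0\ge1$ zero components, let $\beta_1,\ldots,\beta_{q-1}$ be fixed, and suppose that $\sqrt n\beta_q/(\sigma\sqrt K)\to b\in(0,\infty)$.*

(i) *If $b<b_-$, then $P(\hat\beta_q=0)\to1$, and $\|\hat\theta_k\|=o_p(\sqrt{K/n})$ for every zero $\theta_k$.*

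(ii) *If $b_-<b<b_+$, there is $c>0$ such that, with probability tending to 1, $\hat\beta_q\ne0$ and $\|\hat\theta_k\|\ge c\sqrt{K/n}$ for every zero $\theta_k$.*

(iii) *If $b>b_+$, then $\hat\beta_q/\beta_q\xrightarrow{P}1$, and $\|\hat\theta_k\|=o_p(\sqrt{K/n})$ for every zero $\theta_k$.*

*In each case, with probability tending to 1, the zeros among $\beta_1,\ldots,\beta_{q-1}$ are identified correctly and all nonzero functions are retained.*

**Table 1** End points of the interval of $b^2$ in Theorem 3(ii)

| Method | $b_-^2$ | $b_+^2$ | Interval for $p_0=\kappa=1$, $a=3.7$ |
|---|---|---|---|
| ATP | $(\sqrt{1+4p_0^2}-1)/(2p_0)$ | $2a\kappa$ | $(0.618,\ 7.4)$ |
| CTP | $p_0/(p_0+1)$ | $(2a\kappa)^2$ | $(0.5,\ 54.76)$ |

*Remark 3* The ATP interval always lies strictly inside the CTP interval. To reach case (iii), CTP needs a value of $n\beta_q^2/K$ that is $2a\kappa$ times as large.

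Two trends in the simulations of Zhao and Xue (2012) point the same way as our theorems, although their design does not satisfy (5). In their Table 1, ATP removes more irrelevant functions than CTP. In their Table 2 with $n=100$, the mean number of wrongly deleted coefficients rises from 0.003 to 0.040 when the number of knots is tripled.

## 4 Conclusion and discussion

A shared cross-validated tuning parameter transmits effects in both directions. A weak or absent function sets the deletion threshold for the parametric part. A small parametric effect can in turn bring all irrelevant functions into the model. Neither effect appears in oracle theorems for nonrandom tuning parameters.

Our results concern the exact minimizer of (2), fixed $p$ and $q$, and the convexity condition in C3. Theorems 2 and 3 require a prescribed $K$ and exclude the boundary cases. We do not claim that the zero functions are estimated as exactly zero in Theorem 3(i) and (iii). We also do not derive the limit law of $\hat\beta$ for fixed parameters.

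## Appendix: Proof of Theorems

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $K$ or $\lambda$ and may change between occurrences. The dimensions $p,q\ge1$ are fixed. We use the following conditions.

**C1** For an integer $r\ge2$, the functions $\theta_k$ and their first $r$ derivatives are continuous and bounded by $C$. The degree $M\ge r-1$ is fixed, and the ratios of knot spacings are bounded. For some $\delta>0$, $cn^{1/(2r+1)}\le K_-\le K_+\le n^{1/2-\delta}$.

**C2** The triples $(N_i,V_i,\epsilon_i)$ are independent, with a common law that does not depend on $n$, and $n_i\le C$. Also $E\{V(t)\epsilon(t)\,dN(t)\}=0$, and $E\{(1+|V(t)|+|\epsilon(t)|)^m\,dN(t)\}\le C_m\,dt$ for every $m$.

**C3** The matrix $D(t)$ is Lipschitz in $t$. Its smallest eigenvalue exceeds $a_0=1/\{2(a-1)\}$ throughout $[0,1]$.

**C4** We have $E(\int V^Tf\,\epsilon\,dN)^2\ge c\|f\|^2$ for every continuous $f:[0,1]\to\mathbb R^{p+q}$ whose last $q$ components are constant.

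For $a=3.7$ the bound in C3 is about $0.185$. Any positive definite $D$ meets it after the covariates are rescaled. Condition C4 follows from C3 if, given the visits and covariates, the error vector has mean zero and covariance at least $cI$.

Under these conditions the eigenvalues of $G$, $\Omega$ and $\Sigma$ lie in $[c,C]$. Fix $\nu$ strictly between $a_0$ and the minimum over $t$ of the smallest eigenvalue of $D(t)$.

We use three standard facts about splines (Schumaker 1981).

- A function with $r$ bounded derivatives is uniformly within $CK^{-r}$ of a spline, and a Lipschitz function is within $C/K$.
- Every spline satisfies $\|s\|_\infty\le C\sqrt K\|s\|$.
- The B-splines have supports of length at most $C/K$, and $\|\sum c_jB_j\|^2\asymp K^{-1}\sum c_j^2$.

The last fact implies that, for Lipschitz $f$ and $s=\sum c_jB_j$, the product $fs$ is within $C\|s\|/K$ in $L_2$ of a spline. Indeed, take $\sum f(t_j)c_jB_j$ with $t_j$ in the support of $B_j$.

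Vectors in $\mathbb R^{pL+q}$ are divided into $p$ function blocks, indexed by $k$, and $q$ scalar blocks, indexed by $l$. The index $j$ refers to either kind. Let $x$ be $\sqrt n$ times the least squares coefficient vector, and let $x^{(i)}$ be its version without subject $i$. Let $x^0$ be $\sqrt n$ times the coefficient vector of $(P\theta,\beta)$, where $P$ is the $L_2$ projection on the splines. Put $\hat e_i=Y_i-U_ix$ and $e_i=Y_i-U_ix^{(i)}$. The normal equations give

$$\psi_i:=x-x^{(i)}=\hat G^{-1}U_i^Te_i,\qquad e_i=\hat e_i+U_i\psi_i,\qquad\sum_iU_i^T\hat e_i=0.\tag{7}$$

Define $\hat\Sigma=\sum_i\psi_i\psi_i^T$ and $\varsigma=\max_i(\|U_i\|+|\psi_i|)$.

**Lemma 1** *The following hold uniformly in $K_-\le K\le K_+$.*

(a) $\|\hat G-G\|+\|\hat\Sigma-\Sigma\|+n\varsigma^4=o_p(1)$.

(b) $|x_k-x_k^0|^2=\{1+o_p(1)\}\operatorname{tr}\Sigma_{kk}$ *and* $|x_k|^2=\{1+o_p(1)\}(|x_k^0|^2+\operatorname{tr}\Sigma_{kk})$.

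(c) $x_l-\sqrt n\beta_l=\Xi_l+o_p(1)$, *where $\Xi_l$ does not depend on $K$ and has a nondegenerate normal limit. The $q\times q$ block of $G^{-1}$ belonging to $\beta$ tends to $\Gamma^{-1}$.*

*Proof* Write $W\prec b$ if every moment of $|W|/b$ is bounded uniformly in $n$ and $K$. By Markov's inequality, the maximum of polynomially many such ratios is $O_p(n^\varepsilon)$ for every $\varepsilon>0$. This provides the uniformity in $K$ and $i$ below.

Let $z_i=U_i^T\epsilon_i$ and $z=\sum z_i$. We have $\|U_i\|\prec\sqrt{L/n}$ and $|\epsilon_i|\prec1$. For $m\ge2$, the $L_m$ norm of a sum of $n$ i.i.d. centered vectors in a Hilbert space is at most $C_m\sqrt n$ times that of one term (the Marcinkiewicz–Zygmund inequality). Using the Frobenius norm for matrices, we get

$$\|\hat G-G\|+\Big\|\sum_iz_iz_i^T-\Omega\Big\|\prec L/\sqrt n,\qquad|z|\prec\sqrt L.$$

For a nonrandom vector $\alpha$ and a nonrandom symmetric matrix $W$ with $\|W\|\le C$, we also have

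$$\alpha^Tz\prec|\alpha|,\qquad z^TWz-\operatorname{tr}(W\Omega)\prec\sqrt L.\tag{8}$$

The first bound follows from the inequality of Rosenthal (1970), which bounds the $L_m$ norm by $C_m|\alpha|(1+n^{1/m}\sqrt{L/n})$, on taking $m\ge4$. In the second, the centered diagonal sum is $\prec L/\sqrt n$. By decoupling (de la Peña 1992), the $L_m$ norm of the off-diagonal sum is at most a constant times that of $z^TWz'-\sum_iz_i^TWz_i'$, where primes denote independent copies. These two terms are $\prec\sqrt L$, by conditioning on $z'$, and $\prec L/\sqrt n$.

Next let $\varrho=\theta-P\theta$, and let $R_i$ be the vector of values of $X_i^T\varrho$ at the visits. We have $\|\varrho\|\le CK^{-r}$ and $\|\varrho\|_\infty\le CK^{1/2-r}$. Each component of $Df_\alpha$ is within $C|\alpha|/K$ of a spline, and $\varrho$ is orthogonal to the splines. Hence

$$\Big|E\sum_iU_i^TR_i\Big|\le C\sqrt nK^{-r-1}\le CK^{-1/2}.$$

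The centered sum is $\prec\sqrt L\,K^{1/2-r}\le C/K$. Therefore

$$|x-x^0-\hat G^{-1}z|=o_p(1).\tag{9}$$

Since $|(\hat G^{-1}-G^{-1})z|=o_p(\sqrt L)$, part (b) follows from (8) and (9).

We have $|\hat e_i-\epsilon_i|\le|R_i|+\|U_i\||x-x^0|$, and (7) gives $|e_i-\hat e_i|\le C\|U_i\|^2|e_i|$. It follows that $\max_i|e_i-\epsilon_i|=o_p(1)$ and $\varsigma=O_p(n^\varepsilon\sqrt{L/n})$. Thus $n\varsigma^4=o_p(1)$. Moreover,

$$\sum_i\{\alpha^TU_i^T(e_i-\epsilon_i)\}^2\le\max_i|e_i-\epsilon_i|^2\,\alpha^T\hat G\alpha.$$

So $\|\sum_iU_i^Te_ie_i^TU_i-\Omega\|=o_p(1)$, which proves (a).

For (c), let $\alpha$ be the column of $G^{-1}$ belonging to $\beta_l$, and let $\pi$ be the $l$th column of $\Gamma^{-1}$. Put $f=(-(\mu\pi)^T,\pi^T)^T$. Direct calculation gives $\int f^TDf_{\alpha'}\,dt=\alpha_l'$ for every $\alpha'$. Thus $f_\alpha$ is the projection of $f$ in the inner product weighted by $D$. Because $f$ is Lipschitz, $\|f_\alpha-f\|\le C/K$ and $\|f_\alpha-f\|_\infty\le CK^{-1/2}$. This proves the assertion about $G^{-1}$.

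Set $\Xi_l=n^{-1/2}\sum_i\int V_i^Tf\,\epsilon_i\,dN_i$. Its limit is normal, and it is nondegenerate by C4. The $l$th scalar coordinate of $\hat G^{-1}z$ equals

$$\alpha^Tz-\alpha^T(\hat G-G)\hat G^{-1}z.$$

Here $\alpha^Tz-\Xi_l\prec K^{-1/2}$. Since $f_\alpha$ is bounded, $|(\hat G-G)\alpha|\prec\sqrt{L/n}$, so the second term is $o_p(1)$. Now (9) gives (c). □

Henceforth we work on events of probability tending to 1 on which the $o_p(1)$ terms in Lemma 1 are bounded by a nonrandom null sequence. The remaining estimates are deterministic. Since $0\le n\|\theta_k\|^2-|x_k^0|^2\le CK$, Lemma 1(b) gives

$$\xi:=\min_k|x_k|\asymp(K+n\tau_n^2)^{1/2},\qquad L/\xi\asymp\sqrt\Delta\le C\xi,\tag{10}$$

where $\Delta=\Delta(K)$.

Let $w$ be $\sqrt n$ times the penalized coefficient vector. Because $np_\lambda(s)=p_{\sqrt n\lambda}(\sqrt ns)$, it minimizes

$$(w-x)^T\hat G(w-x)+\sum_jp_{\ell_j}(|w_j|).\tag{11}$$

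The levels are $\ell_j=\Lambda/|x_j|$ with $\Lambda=n\lambda$ for ATP, and $\ell_j=\sqrt n\lambda$ for CTP. For ATP, $x_j=0$ means $\ell_j=\infty$. Put

$$d=x-w,\qquad g=\hat Gd,\qquad y=\nu w+g,$$

so that $|g|\asymp|d|$. Comparing the values of (11) at $w$ and $x$ shows that

$$|d|^2\le C\Lambda\qquad\text{for ATP}.\tag{12}$$

The function $p_\ell(|\cdot|)+a_0|\cdot|^2$ is convex and $\hat G\ge\nu I$, so (11) is strongly convex. Its minimizer is unique, continuous in $\lambda$, and zero for large $\lambda$. The same holds for the deleted fits, so (4) attains its minimum. If $w'$ solves (11) with the same levels, input $x'$ and matrix $\hat G'\ge\nu I$, strong convexity gives

$$|w'-w|\le C|\hat G'(x'-w)-\hat G(x-w)|.\tag{13}$$

The optimality conditions are $g_j=\frac12p_{\ell_j}'(|w_j|)w_j/|w_j|$ if $w_j\neq0$, and $|g_j|\le\ell_j/2$ otherwise. The function $\nu s+p_\ell'(s)/2$ is strictly increasing, so

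$$w_j=0\iff|y_j|\le\ell_j/2.\tag{14}$$

Inverting this function, we can write the optimality conditions as $g_j=s_jy_j$, where

$$s_j=\frac{\chi(|y_j|,\ell_j)}{|y_j|}\in[0,1],\qquad\chi(\rho,\ell)=\min\Big\{\rho,\ \frac\ell2,\ \frac{a_0(a\nu\ell-\rho)_+}{\nu-a_0}\Big\}.$$

We set $s_j=1$ if $y_j=0$. The function $\chi$ is Lipschitz, and $\chi(\rho,\ell)=\rho$ for $\ell\ge2\rho$.

Let $S$ be block diagonal with blocks $s_jI$, and let $F=I-\nu\hat G^{-1}$. Then $0\le F\le(1-c)I$, and the solution is characterized by $y=\nu x+Fg$ and $g=Sy$. Define

$$J=\nu S(I-FS)^{-1}=\nu S^{1/2}(I-S^{1/2}FS^{1/2})^{-1}S^{1/2}.$$

We have $\nu S\le J\le CS$, and hence

$$cL\sum_ks_k\le\operatorname{tr}(J\hat\Sigma)\le C\Big(1+L\sum_ks_k\Big).\tag{15}$$

Also, $\nu|x_k|\le|y_k|+|g|$ implies

$$\nu s_k|x_k|\le2|g|.\tag{16}$$

The next lemma shows that the kinks of the penalty act, to the accuracy we need, in a bounded number of directions.

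**Lemma 2** *For each $\lambda\ge0$ there are $2(p+q)$ vectors $v_m$ with $|v_m|\le C$ and the following property. Let $|\psi|\le c$ and $x'=x-\psi$. Let $g'$ correspond to (11) with input $x'$ and levels $\ell'$ that are either unchanged or recomputed from $x'$. Then $|g-g'|\le C|\psi|$ and*

$$|\psi^T(g-g')-\psi^TJ\psi|\le C\sum_m(v_m^T\psi)^2+C|\psi|^4.$$

*Proof* We first show that

$$|\chi(|y_j|,\ell_j')-\chi(|y_j|,\ell_j)|\le C\big||x_j'|-|x_j|\big|.\tag{17}$$

Only recomputed ATP levels need an argument. It suffices to bound the change of $\min(\Lambda/s,2|y_j|)$ between $s=|x_j|$ and $s=|x_j'|$. We may assume $y_j\neq0$. By (12), $|y_j|\le C(|x_j|+\sqrt\Lambda)$.

If $|x_j|\le\sqrt\Lambda$, this function of $s$ has Lipschitz constant $4|y_j|^2/\Lambda\le C$. If $|x_j|>\sqrt\Lambda$ and $|x_j'|\ge|x_j|/2$, its change is at most $2||x_j'|-|x_j||$. In the remaining case the change is at most $2|y_j|\le C|x_j|\le2C||x_j'|-|x_j||$. This proves (17).

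Define the map $\zeta$ blockwise by

$$\zeta_j(u)=\{\chi(|u_j|,\ell_j')-s_j|u_j|\}\,u_j/|u_j|,$$

with value zero at $u_j=0$. It is Lipschitz, and (17) gives

$$|\zeta_j(u)|\le C\big||u_j|-|y_j|\big|+C\big||x_j'|-|x_j|\big|.\tag{18}$$

The perturbed solution satisfies $g'=Sy'+\zeta(y')$ and $y'=\nu x'+Fg'$. Solving these equations yields $g'=g-J\psi+(I-SF)^{-1}\zeta(y')$. With $\phi=\nu(I-FS)^{-1}\psi$, it follows that

$$\psi^T(g-g')-\psi^TJ\psi=-\nu^{-1}\phi^T\zeta(y').\tag{19}$$

The vector $y''=y-\phi$ satisfies $y''=\nu x'+FSy''$. It is therefore the exact solution for levels $\ell'$ and input $x'-\nu^{-1}F\zeta(y'')$. By (13), $|y'-y''|\le C|\zeta(y'')|$, and so

$$|\zeta(y')|\le C|\zeta(y'')|.\tag{20}$$

By (18), $|\zeta(y'')|\le C|\psi|$. Hence $|y'-y|+|g'-g|\le C|\psi|$.

Consider a function block with $|y_k|<1$. We claim that $\ell_k>8$. Otherwise $|d|\le C|x_k|^{1/2}$ for ATP by (12), and $|d|\le C$ for CTP. Either bound gives $|y_k|\ge\nu|w_k|\ge1$, because $\xi\to\infty$. This proves the claim, and so $s_k=1$ and $\ell_k'\ge4$. For small $c$, both $|y_k'|$ and $|y_k''|$ are at most 2. Thus $\zeta_k(y')=\zeta_k(y'')=0$, and such blocks can be ignored.

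For the other function blocks put $\bar y_k=y_k/|y_k|$ and $\bar x_k=x_k/|x_k|$. For scalar blocks put $\bar y_l=\bar x_l=1$. Summing over these blocks, define

$$\omega=\sum_j(|\bar y_j^T\phi_j|+|\bar x_j^T\psi_j|)+|\psi|^2.$$

Since $|y_k|\ge1$, we have $||y_k-\phi_k|-|y_k||\le2|\bar y_k^T\phi_k|+|\phi_k|^2$. The same inequality holds for $x_k$ and $\psi_k$. By (18) and (20), $|\zeta(y')|\le C\omega$.

Finally, $\zeta_k(y')$ is parallel to $y_k'$, whose direction is within $C|\psi|$ of $\bar y_k$. Therefore $|\phi^T\zeta(y')|\le C\omega|\zeta(y')|\le C\omega^2$. The sum in $\omega$ consists of at most $2(p+q)$ bounded linear forms in $\psi$, taken in absolute value. The lemma follows from (19). □

Write $T(\lambda)=CV(K,\lambda)-\sum_i|e_i|^2$. The expansion below has the form of the unbiased risk estimate of Stein (1981). Its additive error stays bounded as $K$ grows.

**Lemma 3** *For ATP and CTP, uniformly in $K$ and $\lambda\ge0$,*

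$$T(\lambda)=\{1+o(1)\}\,d^T\hat Gd-2\operatorname{tr}(J\hat\Sigma)+O(1).\tag{21}$$

*Consequently,*

$$T(\lambda)\ge c|d|^2-C|d|\sqrt\Delta-C,\tag{22}$$

*and $|d|^2\le C(1+\Delta)$ at every minimizer of $T$.*

*Proof* The fit $w^{(i)}$ without subject $i$ solves (11) with input $x-\psi_i$ and matrix $\hat G_i=(\hat G-U_i^TU_i)/c_n$, where $c_n$ is 1 or $1-1/n$. Put $d_i=x^{(i)}-w^{(i)}$. By (7),

$$T(\lambda)=\sum_i\{2\psi_i^T\hat Gd_i+|U_id_i|^2\}.$$

Let $d_i'$ and $g_i'=\hat Gd_i'$ correspond to the same input and levels, with $\hat G$ in place of $\hat G_i$. Lemma 2 gives $|d_i'-d|\le C\varsigma$. Since $n\varsigma^2\ge\|\hat G\|\ge\nu$, (13) gives

$$|d_i-d_i'|\le C|(\hat G_i-\hat G)d_i'|\le C(\varsigma|U_id|+\varsigma^3+|d|/n).$$

Using $\sum_i|U_id|^2\le C|d|^2$ and $n\varsigma^4\to0$, we obtain

$$\sum_i|\psi_i||d_i-d_i'|=o(1+|d|),\qquad\sum_i|U_i(d_i-d)|^2=o(1+|d|^2).$$

By (7) again,

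$$\Big|\sum_i\psi_i^Tg\Big|=\Big|\sum_i(U_i\psi_i)^TU_id\Big|\le C\sqrt n\,\varsigma^2|d|=o(|d|).$$

Therefore

$$T(\lambda)=d^T\hat Gd-2\sum_i\psi_i^T(g-g_i')+o(1+|d|^2).$$

The vectors $v_m$ in Lemma 2 do not depend on $i$. So the last sum differs from $\operatorname{tr}(J\hat\Sigma)$ by at most $C\sum_mv_m^T\hat\Sigma v_m+Cn\varsigma^4\le C$. This proves (21).

Inequality (22) follows from (10), (15) and (16). At $\lambda=0$ we have $d=0$, so $T(0)\le C$. This gives the last assertion. □

**Lemma 4** *Use ATP. Let $B$ be a set of scalar indices, and let $g^\circ$ be $g$ with its entries in $B$ replaced by zero. There is a constant $c_0>0$ such that the following hold.*

(a) $|g|\le C(|g^\circ|+|x_B|)$.

(b) *If $|g|\le c_0\xi$, then $g_j=0$ for every block with $|x_j|\ge3a\xi$.*

(c) *If $|x_B|\le c_0\xi$, then $|g^\circ|$ takes every value in $[0,c_0\xi]$ as $\lambda$ varies.*

*Proof* Since $g_lw_l\ge0$, we have $c|g|^2\le g^Td\le|g||x_B|+C|g^\circ||g|$. This is (a).

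For (b), take $c_0\le1/2$ so small that $|d|\le\xi/2$, and choose $k$ with $|x_k|=\xi$. Suppose that $|x_j|\ge3a\xi$ and $g_j\ne0$. Then $a\ell_j>|w_j|\ge|x_j|/2$, so

$$\ell_k\ge\ell_j>3\xi/2\ge|w_k|>0.$$

It follows that $|g_k|=\ell_k/2>3\xi/4$, a contradiction.

For (c), note that $g^\circ=0$ at $\lambda=0$. For large $\lambda$ we have $w=0$ and $|g|\ge\nu\xi$. By (a), $|g^\circ|$ then exceeds $c_0\xi$ if $c_0$ is small. Continuity completes the proof. □

*Proof of Theorem 1* All preceding bounds are uniform in $K$, and $\hat\lambda$ minimizes $T$ for $K=\hat K$. Part (i) follows from Lemma 3. If $\Delta(K_-)\to\infty$, Lemma 1(c) allows us to assume that $|x_l-\sqrt n\beta_l|=o(\sqrt\Delta)$ for every $l$. Together with (i), this proves (ii).

For (iii), let $B$ contain the indices of the first kind. Then $|x_B|\le\varepsilon'\sqrt\Delta$, where $\varepsilon'=2\sqrt{qc_1}$. By (10), for large $C_2$ the other scalars satisfy $|x_l|\ge3a\xi$, and they are retained by (ii).

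Let $\varepsilon>0$ be small and require $\varepsilon'\le\varepsilon$. By Lemma 4(c), some $\lambda^*$ gives $|g^\circ|=\varepsilon\sqrt\Delta$. By Lemma 4(a), at this value $|g|\le C\varepsilon\sqrt\Delta\le c_0\xi$. Lemma 4(b) shows that $g^\circ$ is supported on function blocks with $|x_k|<3a\xi$. One of them has $|g_k|\ge\varepsilon\sqrt{\Delta/p}$ and $|y_k|\le C\xi$. For this block, (10) gives $Ls_k\ge c\varepsilon\Delta$. By (15) and (21),

$$T(\lambda^*)\le C\varepsilon^2\Delta-c\varepsilon\Delta+C.$$

Fix $\varepsilon$ so small that the right side is at most $-c\Delta$ for large $n$.

Now $T(\hat\lambda)\le-c\Delta$, and (22) forces $c\sqrt\Delta\le|d|\le C\sqrt\Delta$ at $\hat\lambda$. These constants do not depend on $\varepsilon'$. By (12), $n\hat\lambda\ge c\Delta$. Hence, for $l\in B$,

$$\ell_l\ge c\sqrt\Delta/\varepsilon',\qquad|y_l|\le C\sqrt\Delta.$$

For sufficiently small $c_1$, (14) gives $w_l=0$. □

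*Proof of Corollary 1* Note that $1/\Delta(K)=1/K+n\tau_n^2/K^2$. If $\tau_n=o(K_-/\sqrt n)$, then $\Delta(K_-)\to\infty$ and $K_++n\tau_n^2=o(n)$. Theorem 1(iii) gives consistency.

If $\tau_n$ is not $o(K_+/\sqrt n)$, then $\hat\Delta\le\Delta(K_+)\le C$ along a subsequence. For a zero $\beta_l$, Theorem 1(i) and Lemma 1(c) give

$$P(\hat\beta_l\ne0)\ge P(|\Xi_l|>C)-o(1)$$

along that subsequence. The right side has a positive limit.

The last assertion follows because $K_+=o(\sqrt n)$. □

*Proof of Theorem 2* Put $\rho_n=\sqrt n\delta_n$. By Lemma 1 we may assume that

$$\xi=|x_p|\sim\sqrt n\tau_n,\qquad\rho_n\asymp\sqrt\Delta=o(\xi),\qquad x_B=\rho_n\{h+o(1)\},$$

and that $x_A-\sqrt n\beta_A=o(\rho_n)$. Here the subscript $p$ refers to the block of $\theta_p$. The spline represented by $x_p/|x_p|$ tends to $\vartheta$ in $L_2$. All other blocks outside $B$ have norm of order $\sqrt n$.

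By Lemma 3 it suffices to consider $\lambda$ with $|d|\le C\rho_n$. By Lemma 4(b), $g$ then vanishes outside $B$ and block $p$. If also $g_p=0$, (15) and (21) give

$$T(\lambda)=\{1+o(1)\}\,d^T\hat Gd+O(1).\tag{23}$$

Suppose instead that $u=|g_p|/\rho_n>0$. Then $a\ell_p>|w_p|\ge\xi/2$. For $l\in B$ we have $\ell_l\ge\ell_p$ and $|y_l|=o(\xi)$. So $w_B=0$ by (14). Let $*$ denote the coordinates outside $B$. Block elimination gives

$$w_*=x_*+\hat G_{**}^{-1}\hat G_{*B}x_B-\hat G_{**}^{-1}g_*,$$

$$d^T\hat Gd=x_B^T\{(\hat G^{-1})_{BB}\}^{-1}x_B+g_*^T\hat G_{**}^{-1}g_*.$$

The vector $g_*/|g_p|$ represents a function tending to $(\vartheta\mathbf e_p,0)$, where $\mathbf e_p$ is the $p$th unit vector. By the projection argument in Lemma 1(c), $\hat G_{**}^{-1}g_*/|g_p|$ represents a function tending to the solution $(f_X,f_A)$ of

$$D_{XX}f_X+D_{XA}f_A=\vartheta\mathbf e_p,\qquad\int(D_{AX}f_X+D_{AA}f_A)\,dt=0,$$

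with $f_A$ constant. Eliminating $f_X$ gives $f_A=-\Gamma_{AA}^{-1}\bar\mu$ and $\int\vartheta\,\mathbf e_p^Tf_X\,dt=v$. The terms involving $x_B$ are determined by the $\beta$ block of $\hat G^{-1}$, which tends to $\Gamma^{-1}$. Thus

$$d^T\hat Gd=\rho_n^2\{H+vu^2+o(1)\},$$

$$w_A-\sqrt n\beta_A=\rho_n\{\Gamma_{AA}^{-1}(\Gamma_{AB}h+u\bar\mu)+o(1)\}.\tag{24}$$

It remains to evaluate the trace. Let $S_0$ be $S$ with its scalar entries replaced by zero. Replacing $S$ by $S_0$ changes $J$ by $\nu(I-SF)^{-1}(S-S_0)(I-FS_0)^{-1}$, which has bounded norm and rank at most $q$. The only nonzero block of $S_0$ is $s_pI$, and $\nu s_p\sim u\rho_n/\xi\to0$. Hence

$$\operatorname{tr}(J\hat\Sigma)=\{1+o(1)\}\nu s_p\operatorname{tr}\Sigma_{pp}+O(1)=\rho_n^2\{u+o(1)\}.$$

By (21),

$$T(\lambda)/\rho_n^2=H-1/v+v(u-1/v)^2+o(1).\tag{25}$$

By Lemma 4(a) and (c), the value $u=1/v$ is attained with $|d|=O(\rho_n)$.

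If $vH<1$, comparison of (23) and (25) shows that $g_p\ne0$ and $u\to1/v$ at $\hat\lambda$. Then (24) proves (i). If $vH>1$, the right side of (25) is bounded below by a positive constant, whereas $T(0)\le C$. So $g_p=0$ at $\hat\lambda$, and (23) gives $|d|\le C$. Lemma 1(c) now proves (ii). □

*Proof of Theorem 3* Reparametrize $\lambda$ by $u\ge0$ through

$$\ell_j=2\kappa u(\sigma\sqrt K)^{1+\gamma}/|x_j|^\gamma.$$

By Lemma 1, $|x_j|/(\sigma\sqrt K)$ tends to 1 for the zero functions, to $b$ for $\beta_q$, and to 0 for the zero scalars. The remaining blocks have norm of order $\sqrt n$. Lemma 3 gives $|d|\le C\sqrt K$ at $\hat\lambda$, so these remaining blocks are retained. A bound of the same form holds for bounded $u$, by (12) for ATP and by $|g_j|\le\ell_j/2$ for CTP.

Consider any $u$ with $|d|\le C\sqrt K$. By (13), replacing $\hat G$ by $G=\kappa I$ changes $w$ by $o(\sqrt K)$. The problem then separates into blocks. Solving the optimality conditions shows that a block of normalized length $s$ is shortened by $\eta(s,u/s^\gamma)$, where

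$$\eta(s,u)=\min\Big\{s,\ u,\ \frac{(2a\kappa u-s)_+}{2(a-1)\kappa-1}\Big\}.$$

For a zero function, write $\eta=\eta(1,u)$. Then

$$s_k=\frac{\kappa\eta}{\nu(1-\eta)+\kappa\eta}+o(1).$$

For a nonzero function, $s_k=o(1)$ by (16). Since $\|F-(1-\nu/\kappa)I\|\to0$, substitution in $J$ gives $\operatorname{tr}(J\hat\Sigma)=p_0\kappa\eta\sigma^2K+o(K)$.

Put $z=b^{1+\gamma}$ and

$$R(u)=b^{-2\gamma}\eta(z,u)^2+p_0\{1-\eta(1,u)\}^2.$$

By (21) and the homogeneity of $\eta$,

$$T(\lambda)/(\kappa\sigma^2K)\ge R(u)-p_0+o(1)$$

uniformly over the values of $u$ considered. Equality holds for bounded $u$, because the blocks of order $\sqrt n$ are then not shortened. The function $R$ is continuous and eventually constant. Therefore $\hat u$ approaches the set of minimizers of $R$ in $[0,\infty]$.

To locate that set, note that $\eta(s,u)$ is nondecreasing in $u$ and at most $u$. It equals $u$ for $s/3\le u\le s$, because $\kappa\ge1$. It equals $s$ exactly when $u\ge s$, and it vanishes exactly when $u\le s/(2a\kappa)$. Also,

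$$\min_u\{b^{-2\gamma}u^2+p_0(1-u)^2\}=\frac{p_0}{1+p_0b^{2\gamma}},\tag{26}$$

with minimizer $u^\circ=p_0b^{2\gamma}/(1+p_0b^{2\gamma})$. The value (26) exceeds $b^2$ exactly when $b<b_-$. By Table 1, $z_-:=b_-^{1+\gamma}>3/5$ for both methods.

(i) Let $b<b_-$. Then $R=b^2$ on $[1,\infty]$, and $R>b^2$ on $[z,1)$. By (26), $R>b^2$ on $[z/3,z]$. On $[0,z/3]$ we use $z_->3/5$ to get

$$R(u)\ge p_0(1-z_-/3)^2\ge p_0(1-z_-^2)=b_-^2>b^2.$$

Thus $\hat u\ge1-o(1)$, and $|w_k|=o(\sqrt K)$ for every zero function. For the block of $\beta_q$,

$$|y_q|\sim\kappa b\sigma\sqrt K,\qquad\ell_q/2\ge\{1-o(1)\}\kappa b^{-\gamma}\sigma\sqrt K.$$

Since $b<1$, (14) gives $\hat\beta_q=0$.

(ii) Let $b_-<b<b_+$. Then $1/3<u^\circ<1$, so $R(u^\circ)$ is at most the value (26). That value is less than $\min(b^2,p_0)$. Since $R(0)=p_0$ and $R\ge b^2$ on $[z,\infty]$, all minimizers lie in $(0,z)$.

If $1<z<2a\kappa$, then $0<\eta(z,1)<z$. So the first term of $R$ has a positive left derivative at 1, while the second has derivative zero there. Moreover, $R$ is nondecreasing on $[1,\infty]$. Hence, whether or not $z>1$, the minimizers form a compact subset of $(0,\min(z,1))$. On this set both $z-\eta(z,u)$ and $1-\eta(1,u)$ are bounded away from zero. This proves (ii).

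(iii) Let $b>b_+$. Then $R$ vanishes exactly on $[1,z/(2a\kappa)]$. Both of its terms therefore tend to zero at $\hat u$, which proves (iii).

In all three cases $\hat u$ is bounded away from zero. A zero scalar thus has $\ell_l\ge c\sqrt K$ and $|y_l|=o(\sqrt K)$, and it is deleted by (14). □
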